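# Leaky Hockey Stick Loss at Interpolation: Sharp Noise Exponents for Lipschitz Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon and Zou (2023) introduced the leaky hockey stick loss (LHS loss), together with a family of losses that diverge to negative infinity faster. They showed that on separable data, as regularization vanishes, the linear LHS classifier maximizes the product of the margins instead of the smallest margin. We determine how much such a change of criterion can gain when a Lipschitz classifier fits noisy labels exactly. Let the inputs have a density on $\mathbb R^d$, $d\ge2$, let $\eta$ be the label noise at a test point, and let the sample size tend to infinity. The nearest neighbor rule, which maximizes the smallest margin, disagrees with the Bayes rule with probability $\eta$. We prove that for every maximizer of the product of margins this probability is $(\kappa+o(1))\eta^d$ as $\eta\to0$, and we identify $\kappa$. We then prove a lower bound of order $\eta^{d+2}$ for every strictly decreasing loss and every tuning parameter, provided that the classifier fits all training labels. The exponent $d+2$ is sharp: the sufficiently fast diverging losses of Kwon and Zou attain it, with the standard central Lipschitz extension.

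**Keywords:** interpolation, label noise, Lipschitz classifier, negatively divergent loss, product of margins

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{-1,1\}$, and write $p(x)=\mathrm{pr}(Y=1\mid X=x)$. A function $f$ has misclassification rate $R(f)=\mathrm{pr}[Y\ne\mathrm{sgn}\{f(X)\}]$, which is minimized by the Bayes rule $f^*=\mathrm{sgn}(p-1/2)$. The label noise at $x$ is $\eta(x)=\min\{p(x),1-p(x)\}$. We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of the pair. Our standing assumptions are that $d\ge2$, that $X$ has a Lebesgue density, and that $\eta(X)<1/2$ almost surely. No smoothness is assumed.

Kwon and Zou (2023) proposed to train classifiers with the LHS loss, which equals $1-t$ at margins $t\le1$ and $-\log t$ at margins $t>1$. They proved Bayes consistency for a sufficiently regularized kernel classifier, under a condition on the distribution. For vanishing regularization, their Theorem 3 shows that the linear classifier maximizes the product of the margins on separable data. The hinge, logistic and exponential losses all lead to the largest minimum margin instead (Rosset et al., 2003). Their theorem does not say whether the new limit predicts better. This raises two questions. How much can the product of margins gain when noisy labels are fitted exactly? How much more could any other loss gain?

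We answer both for the Lipschitz classifiers of von Luxburg and Bousquet (2004). This class can fit any labels, and it has a classical benchmark. Its standard maximum margin solution is the nearest neighbor rule, which in the limit disagrees with the Bayes rule at $x$ with probability $\eta(x)$ (Cover and Hart, 1967). If labels are flipped at a constant rate $\eta$, the limiting risk of that rule is $2\eta(1-\eta)$. For the product of margins, we show that every limit point of the expected risk is

$$
\eta+(\kappa+o(1))\,\eta^d\qquad(\eta\to0).
$$

Thus the factor of two in the Cover–Hart bound disappears at low noise, with no parameter to tune. Faster divergence improves the exponent, but by at most two. No strictly decreasing loss yields an interpolating Lipschitz classifier with excess risk of smaller order than $\eta^{d+2}$, and part of Kwon and Zou's family attains this exponent.

The cost of interpolating noise has received much attention. In fixed dimension, interpolants of minimal or nearly minimal Sobolev norm are inconsistent for regression (Rakhlin and Zhai, 2019; Haas et al., 2023; Karhadkar et al., 2026). Mallinar et al. (2022) called a positive but controlled excess risk *tempered*. Kornowski et al. (2023) proved an essentially linear dependence on the noise for local solutions of the maximum margin problem for univariate ReLU networks. For simplicial interpolation under a hard margin condition, Belkin et al. (2018) bounded the excess risk by $c_1e^{-c_2d}R(f^*)$, which is again linear in the noise.

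Local averages with specially chosen singular weights can interpolate and be consistent (Devroye et al., 1998; Belkin et al., 2018), but they are not obtained by penalizing a norm. For more singular weights, Barzilai et al. (2025) bound the error between a power of $\eta$ and $\eta$ times logarithms. It is also known that the tail of a loss can change the limiting separator (Ji et al., 2020). We know of no earlier result showing that it changes the exponent of the noise in the limiting risk.

The main difficulty is that the margins solve one global optimization problem, while we must control events much rarer than the occurrence of two nearby mislabeled points. We use the optimality conditions to bound the margin of a mislabeled point through its Voronoi cell. We then control thin cells by inscribing a box in them.

Section 2 defines the classifier. Section 3 gives its asymptotic risk. Section 4 gives the lower bound for general losses and shows that its exponent is attained. Section 5 concludes, and Appendix A contains the proofs.

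## 2. Lipschitz Leaky Hockey Stick Classifier

### 2.1 Formulation

Let $\mathrm{Lip}(f)$ be the Lipschitz constant of $f:\mathbb R^d\to\mathbb R$ for the Euclidean norm $|\cdot|$. For a loss $L$ and $\lambda>0$, consider

$$
\min_f\ \frac1n\sum_{i=1}^nL(y_if(x_i))+\lambda\,\mathrm{Lip}(f)^2. \tag{1}
$$

For $\beta>0$, put $\gamma=1/\beta$ and $\phi(t)=\int_1^ts^{-\gamma}ds$, and define

$$
L_\beta(t)=\begin{cases}-\phi(t),&t>1,\\ 1-t,&t\le1.\end{cases}
$$

The LHS loss is $L_1$. For $r>1$, the choice $\beta=r/(r-1)$ gives the loss with tail $r(1-t^{1/r})$ from Section 7.2 of Kwon and Zou (2023). For $\beta<1$ the loss is bounded below. Up to rescaling and a shift, it is then a generalized distance weighted discrimination loss (Marron et al., 2007; Wang and Zou, 2018).

For small $\lambda$, problem (1) reduces to

$$
\max_{m_1,\dots,m_n>0}\ \sum_{i=1}^n\phi(m_i)\quad\text{subject to}\quad m_i+m_j\le|x_i-x_j|\ \text{ whenever }y_i\ne y_j. \tag{2}
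$$

We also index margins by their points, using $u$ for positive and $z$ for negative training points. We call $u$ and $z$ *partners* if $m_u+m_z=|u-z|$. A *solution* is a 1-Lipschitz function $f$ with $y_if(x_i)=m_i$ for all $i$, where $m$ solves (2). Define

$$
g_+(x)=\min_u(|x-u|-m_u),\qquad g_-(x)=\min_z(|x-z|-m_z).
$$

The next lemma is the Lipschitz counterpart of Theorem 3 and the dual optimality conditions in Kwon and Zou (2023).

**Lemma 1** *(Vanishing regularization) Suppose the inputs are distinct and both labels occur.*

*(a) Problem (2) has a unique maximizer $m$. There are numbers $\alpha_{uz}\ge0$, equal to zero unless $u$ and $z$ are partners, such that*

$$
\sum_z\alpha_{uz}=m_u^{-\gamma},\qquad\sum_u\alpha_{uz}=m_z^{-\gamma}. \tag{3}
$$

*(b) The functions $g_-$, $-g_+$ and $(g_--g_+)/2$ are solutions.*

*(c) For each sufficiently small $\lambda$ there is $t>0$ such that the minimizers of (1) with $L=L_\beta$ are exactly the functions $tf$, where $f$ is a solution.*

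For $\beta=1$, the solutions are exactly the 1-Lipschitz functions that maximize $\prod_i\max\{y_if(x_i),0\}$. If only one label occurs in the sample, we predict that label everywhere.

### 2.2 Geometric picture

Problem (2) places a ball of radius $m_i$ around each $x_i$, so that balls with different labels do not overlap. Every solution predicts $y_i$ inside the ball around $x_i$. Solutions can disagree in sign only in the gaps.

We call $(g_--g_+)/2$ the *central solution*. It averages the largest and smallest Lipschitz extensions (McShane, 1934), and it predicts the label of the nearest ball. With equal radii, the same formula gives the nearest neighbor rule (von Luxburg and Bousquet, 2004).

A heuristic explains the exponents below. Scale space so that the sample has unit density. Mislabeled points are then about $\ell=\eta^{-1/d}$ apart, and each has about $\ell^d$ partners with margins of order $\ell$. By (3), its own margin should be of order $\ell^{1-\beta d}$. Balls of this radius, placed with density $\eta$, occupy a fraction of space of order $\eta^{\beta d}$.

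## 3. Asymptotic Risk

For a measurable rule $\hat f_n$, let $\psi_n(x)=\mathrm{pr}[\mathrm{sgn}\{\hat f_n(x)\}\ne f^*(x)]$, with ties broken arbitrarily. Then

$$
\mathrm ER(\hat f_n)-R(f^*)=\mathrm E[\{1-2\eta(X)\}\psi_n(X)]. \tag{4}
$$

Write $\underline\psi(x)$ and $\overline\psi(x)$ for the lower and upper limits of $\psi_n(x)$ as $n\to\infty$. "Almost every" refers to the law of $X$. The symbol $o(1)$ denotes a quantity that tends to zero as $\eta\to0$, at a rate depending only on $d$ and $\beta$.

Let $\omega_d$ be the volume of the unit ball. Let $\mathcal V$ be the Voronoi cell of the origin when it is added to a Poisson process of unit intensity. For $1/d<\beta\le1+1/d$, set

$$
\kappa_{d,\beta}=\omega_d\,\mathrm E\left[\Big(\int_{\mathcal V}|w|^{-1/\beta}dw\Big)^{-\beta d}\right].
$$

This constant is positive, and Lemma 4 shows that it is finite.

**Theorem 1** *(Exact noise exponent) Let $0<\beta\le1$, and let $\hat f_n$ be any measurable choice of solution. For almost every $x$, the following hold with $\eta=\eta(x)$.*

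*(a) If $\beta>1/d$, both $\underline\psi(x)$ and $\overline\psi(x)$ equal $(\kappa_{d,\beta}+o(1))\eta^{\beta d}$.*

*(b) If $\beta\le1/d$, both equal $\eta^{1+o(1)}$.*

*Both limits are zero when $\eta=0$.*

For the LHS loss, this determines the limiting excess risk up to constants for every distribution satisfying the standing assumptions.

**Corollary 1** *(Risk of the product of margins) Let $\beta=1$. There are $c,C>0$, depending only on $d$, such that for any measurable choice of solutions, every limit point of $\mathrm ER(\hat f_n)-R(f^*)$ lies between*

$$
c\,\mathrm E[\{1-2\eta(X)\}\eta(X)^d]\quad\text{and}\quad C\,\mathrm E[\{1-2\eta(X)\}\eta(X)^d].
$$

**Remark 1** *Every member of the family $L_\beta$ that is bounded below has an exponent strictly smaller than $d$, whichever solution is used. Within this family, negative divergence is therefore necessary to reach order $\eta^d$.*

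## 4. The Best Exponent over All Strictly Decreasing Losses

### 4.1 A lower bound

The heuristic suggests that increasing $\beta$ could produce any exponent. It fails because a mislabeled point can be shielded from the other class by $d+1$ mislabeled points around it. This obstruction does not depend on the shape of the loss.

**Theorem 2** *(Lower bound) Let $\hat f_n$ minimize (1) for a strictly decreasing loss $L$ and some $\lambda>0$. The loss, the tuning parameter and the choice of minimizer may depend on the data. Suppose that $\min_iy_i\hat f_n(x_i)>0$ with probability tending to one. Then, for almost every $x$,*

$$
\underline\psi(x)\ge c_d\,\eta(x)^{d+2},
$$

*where $c_d>0$ depends only on $d$. In particular, $\hat f_n$ is not Bayes risk consistent if $R(f^*)>0$.*

Neither convexity nor boundedness from below is required.

### 4.2 Negatively divergent losses attain the exponent

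**Theorem 3** *(Sharpness) Let $\beta>1$, and let $\hat f_n$ be the central solution. For almost every $x$, the following hold with $\eta=\eta(x)$.*

*(a) If $\beta<1+1/d$, both $\underline\psi(x)$ and $\overline\psi(x)$ equal $(\kappa_{d,\beta}+o(1))\eta^{\beta d}$.*

*(b) If $\beta\ge1+1/d$, then $\overline\psi(x)\le\eta^{d+1-o(1)}$.*

*(c) If $\beta\ge\max\{d,7\}$, both $\underline\psi(x)$ and $\overline\psi(x)$ equal $\eta^{d+2+o(1)}$.*

*Both limits are zero when $\eta=0$.*

In Kwon and Zou's parametrization, part (a) covers $r>d+1$ and part (c) covers $1<r\le1+1/\max\{d-1,6\}$.

**Remark 2** *Part (c) cannot hold for every solution. For any $\beta$, the solution $-g_+$ satisfies $\underline\psi(x)\ge c\,\eta(x)^{d+1}$ at almost every $x$ with $f^*(x)=1$, where $c>0$ depends only on $d$. We prove this with Theorem 2.*

## 5. Concluding Remarks

For interpolating Lipschitz classifiers, the noise exponent is $1$ for the nearest neighbor rule and $d$ for the LHS loss. The best exponent over all strictly decreasing losses is $d+2$. The difference between margin criteria found by Kwon and Zou thus has a large statistical effect, and their family already contains losses with the optimal exponent.

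Our expansions take $n\to\infty$ before $\eta\to0$ and give no finite-sample rates. For $1+1/d<\beta<\max\{d,7\}$, we only place the exponent of the central solution between $d+1$ and $d+2$. The proofs use the ball geometry of the Lipschitz penalty, and we make no claim about kernel norms.

## Appendix A. Proofs

Write $B(v,t)$ for the closed ball with center $v$ and radius $t$, $B_t=B(0,t)$, and $\hat v=v/|v|$. Constants $c,C>0$ may depend on $d$, $\beta$ and the fixed auxiliary numbers $h,k,\epsilon$.

### A.1 Proof of Lemma 1

(a) Allowing $m_i=0$ makes the feasible set a compact polytope with a strictly positive point. The objective is upper semicontinuous and strictly concave, and $\phi'(0+)=\infty$. Hence the maximizer exists, is unique and is strictly positive. Equations (3) are its Karush–Kuhn–Tucker conditions.

(b) By (3), every point has a partner. Thus $g_-(u)=m_u$ and $g_+(z)=m_z$. Since $g_+$ is 1-Lipschitz, $m_{z'}\le m_z+|z-z'|$ for all negative $z,z'$. This gives $g_-(z)=-m_z$. Likewise $g_+(u)=-m_u$.

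(c) Put $A=\sum_im_i^{1-\gamma}$. By (3), every Lipschitz $f$ satisfies

$$
\sum_im_i^{-\gamma}y_if(x_i)=\sum_{u,z}\alpha_{uz}\{f(u)-f(z)\}\le\mathrm{Lip}(f)\sum_{u,z}\alpha_{uz}(m_u+m_z)=A\,\mathrm{Lip}(f).
$$

Define $t$ by $2n\lambda t^{1+\gamma}=A$. For small $\lambda$, all $tm_i>1$. Bounding the convex function $L_\beta$ by its tangent at each $tm_i$ shows that the objective in (1) is at least

$$
\frac1n\sum_iL_\beta(tm_i)+\lambda t^2+\lambda\{\mathrm{Lip}(f)-t\}^2.
$$

The objective equals the sum of the first two terms exactly when $\mathrm{Lip}(f)=t$ and $y_if(x_i)=tm_i$ for all $i$, since $L_\beta$ is strictly convex on $(1,\infty)$. Such functions exist by (b). ∎

### A.2 Lemma 2 and its proof

Let $\mu$ be the density of $X$. Almost every $x$ has $\mu(x)>0$ and is a Lebesgue point of both $\mu p$ and $\mu(1-p)$. Fix such an $x$. By symmetry assume $f^*(x)=1$, and write $\eta=\eta(x)$.

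Replace each $x_i$ by $\{n\mu(x)\}^{1/d}(x_i-x)$. This moves the test point to the origin and rescales the solutions without changing their signs. Let $U$ and $Z$ be independent Poisson processes on $\mathbb R^d$ with intensities $1-\eta$ and $\eta$, labeled positive and negative respectively.

**Lemma 2** *For each fixed $W$, the rescaled sample can be coupled with $(U,Z)$ so that they agree on $B_W$ with probability tending to one.*

**Proof** The number of sample points in $B_W$ is binomial with mean tending to $\omega_dW^d$, so it converges in total variation to the Poisson law. Given this number, the labeled points are independent. By the Lebesgue point property, their common density converges in $L^1$ to that of a uniform point whose label is independently negative with probability $\eta$. The restricted processes therefore converge in total variation. ∎

A *completion* is a finite labeled set that agrees with $(U,Z)$ on $B_W$. We prove bounds valid for all completions, and Lemma 2 transfers them to $\underline\psi(x)$ and $\overline\psi(x)$. Probabilities of statements about "some completion" are understood as outer probabilities.

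We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For measurable $\Phi\ge0$,

$$
\mathrm E\sum_{z_1,\dots,z_N\in Z\text{ distinct}}\Phi(z_1,\dots,z_N,Z,U)=\eta^N\int\mathrm E\,\Phi(v_1,\dots,v_N,Z\cup\{v_1,\dots,v_N\},U)\,dv. \tag{5}
$$

Write $\mathrm{pr}^0$ and $\mathrm E^0$ when the origin is added to $Z$. If $t_z\ge0$ is a function of the configuration seen from $z$, then (5) and stationarity give

$$
\mathrm E\,\#\{z\in Z:|z|\le t_z\}=\eta\,\omega_d\,\mathrm E^0t_0^d. \tag{6}
$$

### A.3 Lemma 3 and its proof

Let $\eta>0$ be small, and set

$$
\ell=\eta^{-1/d},\quad D=\log(1/\eta),\quad H=\ell D,\quad M=D^{d+1},\quad\tau=\ell^{1-1/(2d)},\quad\rho=\ell^{1-\beta d},\quad W=30H.
$$

Note that $\eta\rho^d=\eta^{\beta d}$. We write $a\lesssim b$ for $a\le CD^Cb$.

Let $\mathcal G$ be the event that the following three conditions hold.

- For every $v\in B_{20H}$, the ball $B(v,D)$ contains a point of $U$.
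- For every $v\in B_{20H}$, the ball $B(v,H)$ contains at least $d+2$ points of $Z$.
- The ball $B_W$ contains at most $M$ points of $Z$.

Poisson tail bounds, applied on nets of mesh $D/2$ and $H/2$ and to $B_W$, give $\mathrm{pr}(\mathcal G^c)\le C\eta^{-1}e^{-cD^d}$. Since $d\ge2$, this is smaller than every power of $\eta$.

For $z\in Z$, define its Voronoi cell, translated to the origin, by

$$
V_z=\{w:2\langle w,z'-z\rangle\le|z'-z|^2\text{ for all }z'\in Z\}.
$$

Also define

$$
F_z(t)=\sum_{w\in(U-z)\cap tV_z}|w|^{-\gamma},\qquad s_z=\min\{1,F_z(1)^{-\beta}\},\qquad I_z=\int_{V_z}|w|^{-\gamma}dw.
$$

**Lemma 3** *On $\mathcal G$, every completion has the following properties.*

*(a) $m_z<D$ for $z\in Z\cap B_{20H}$.*

*(b) If $v\in B_{15H}$ and $z$ attains the minimum in $g_-(v)$, then $z\in Z\cap B_{20H}$ and $|v-z|\le\mathrm{dist}(v,Z)+D\le2H$. This applies in particular when $v$ is a positive point and $z$ is its partner.*

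*(c) If $z\in Z\cap B_{10H}$, then $V_z\subset B_H$ and all partners of $z$ lie in $B(z,2H)$.*

*(d) If $z\in Z\cap B_{10H}$, then $m_z\le\{M/F_z(1)\}^\beta$. Hence $m_z\lesssim s_z$.*

**Proof** Feasibility and the first condition of $\mathcal G$ give $m_z<|z-v'|+D$ for every negative point $z$ and every $v'\in B_{20H}$. Taking $v'=z$ proves (a).

For (b), note that $g_-(v)\le\mathrm{dist}(v,Z)\le H$. If $|z|>20H$, take $v'$ on the segment $[v,z]$ with $|v'|=20H$. Then

$$
|v-z|-m_z>|v-v'|-D\ge5H-D>H,
$$

a contradiction. So $z\in Z\cap B_{20H}$, and (a) gives the distance bound.

For (c), no point of $z+V_z$ is at a distance in $(H,2H]$ from $z$, by the second condition of $\mathcal G$. Convexity gives $V_z\subset B_H$. Next let $u$ be a partner of $z$ and $v\in[z,u]$. Then $g_-(v)\ge g_-(u)-|u-v|=|v-z|-m_z$, so $z$ attains $g_-(v)$. By (b), the segment has no point at a distance in $(2H,3H]$ from $z$. Thus $|u-z|\le2H$.

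For (d), let $u\in U\cap(z+V_z)$ and let $z'$ be a partner of $u$. By (b), $z'\in Z\cap B_{20H}$, so $|u-z'|\ge|u-z|$. Since $|u-z'|-m_{z'}=m_u\le|u-z|-m_z$, we get $m_{z'}\ge m_z$. Now $m_u<|u-z|$ and (3) give

$$
F_z(1)\le\sum_{u\in U\cap(z+V_z)}m_u^{-\gamma}\le\sum_{z'\in Z\cap B_{20H}:\ m_{z'}\ge m_z}m_{z'}^{-\gamma}\le Mm_z^{-\gamma}.
$$

Together with (a), this yields $m_z\lesssim s_z$. ∎

Call the origin *exposed* if $m_u\le|u|$ for every positive point $u$. If it is not exposed, every solution is positive there. Let $\mathcal E$ be the event that $\mathcal G$ holds and some completion exposes the origin. For every choice of solutions,

$$
\overline\psi(x)\le\mathrm{pr}(\mathcal E)+\mathrm{pr}(\mathcal G^c). \tag{7}
$$

List $Z$ as $z_1,z_2,\dots$ with increasing norms $\sigma_1\le\sigma_2\le\cdots$. On $\mathcal E$, take $u\in U\cap B_D$ and a partner $z$. Then

$$
\sigma_1\le|z|\le|u|+m_u+m_z\le3D. \tag{8}
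$$

### A.4 Lemma 4 and its proof

For $z\in Z$, list the nonzero points of $Z-z$ as $\zeta_1,\zeta_2,\dots$ with increasing norms $\delta_1(z)\le\delta_2(z)\le\cdots$. Put $a_j=\delta_j/\ell$. Apply Gram–Schmidt to $-\zeta_1,\dots,-\zeta_d$, which are almost surely independent, to obtain $e_1,\dots,e_d$. Define the box

$$
Q_z=\Big\{\sum_{j=1}^dt_je_j:\ 0\le t_j\le\frac{\delta_{j+1}}{2d}\Big\}\subset B_{\delta_{d+1}}.
$$

Call $z$ *sparse* if $Q_z$ contains fewer than $(1-\eta)\mathrm{vol}(Q_z)/2$ points of $U-z$.

**Lemma 4** *(a) $Q_z\subset V_z$.*

*(b) If $b_1+\dots+b_j<jd$ for $j=1,\dots,d+1$, then $\mathrm E^0\prod_{j=1}^{d+1}a_j^{-b_j}$ is finite and does not depend on $\eta$.*

*(c) For $0<h<d+1$, both $\mathrm E^0\mathrm{vol}(Q_0)^{-h}$ and $\mathrm{pr}^0(0\text{ is sparse})$ are at most $C\eta^h$.*

*(d) Suppose $\beta d>1$ and $k>0$ satisfies*

$$
k\beta(d-1)<d^2,\qquad k(\beta d-1)<d(d+1). \tag{9}
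$$

*Then $\mathrm E^0s_0^k\le C\rho^k$ and $\mathrm E^0I_0^{-\beta k}\le C\rho^k$.*

**Proof** (a) Let $w=\delta_{j+1}e_j/2$. For $i\le j$ we have $\langle w,\zeta_i\rangle\le0$. For $i>j$ we have $2\langle w,\zeta_i\rangle\le\delta_{j+1}\delta_i\le\delta_i^2$. So $w\in V_z$. The convex hull of the origin and these $d$ points contains $Q_z$.

(b) The density of $(a_1,\dots,a_{d+1})$ is $C\exp(-\omega_da_{d+1}^d)\prod_ja_j^{d-1}$ on $0<a_1<\dots<a_{d+1}$. Integrate successively in $a_1,a_2,\dots$. The $j$th condition is exactly what makes the $j$th integral converge at zero.

(c) We have $\mathrm{vol}(Q_0)=c\eta^{-1}a_2\cdots a_{d+1}$. Apply (b) with $b_1=0$ and all other $b_j=h$. Given $Z$, the probability of being sparse is at most $\exp\{-\mathrm{vol}(Q_0)/16\}\le C\,\mathrm{vol}(Q_0)^{-h}$.

(d) If $z$ is not sparse, then $F_z(1)\ge\delta_{d+1}^{-\gamma}\mathrm{vol}(Q_z)/4$. Therefore

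$$
s_z\le C\rho\,a_{d+1}\prod_{j=2}^{d+1}a_j^{-\beta}. \tag{10}
$$

The same bound always holds for $I_z^{-\beta}$. By (b) and (9), the right side has $k$th moment at most $C\rho^k$. The sparse case contributes at most $C\rho^k$ to $\mathrm E^0s_0^k$, by (c) with $h=k(\beta d-1)/d$. ∎

When $1/d<\beta\le1+1/d$, condition (9) holds for $k=d$ and for some $k>d$. Scaling gives $\omega_d\mathrm E^0I_0^{-\beta d}=\kappa_{d,\beta}\rho^d$, so $\kappa_{d,\beta}<\infty$.

### A.5 Lemma 5 and its proof

Call $z\in Z$ *isolated* if $\delta_1(z)\ge\tau/2$. Most points are isolated, since

$$
\mathrm{pr}^0(\delta_1\le2\tau)\le C\eta\tau^d=C\ell^{-1/2}. \tag{11}
$$

**Lemma 5** *(a) Fix $0<\epsilon<1/2$ and let $\eta$ be small. On $\mathcal G$, for every completion and every isolated $z\in Z\cap B_{3D}$,*

$$
\min\{\epsilon\,\mathrm{dist}(z,U),\ (1-\epsilon)F_z(1+\epsilon)^{-\beta}\}\le m_z\le F_z(1-\epsilon)^{-\beta}. \tag{12}
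$$

*If the origin is exposed, then also $|z|\le(1+\epsilon)m_z$.*

*(b) Let $1/d<\beta\le1+1/d$. Then $\mathrm{pr}(\mathcal E,\ \sigma_2\ge\tau)\le(\kappa_{d,\beta}+o(1))\eta^{\beta d}$. Moreover, every choice of solutions has $\underline\psi(x)\ge(\kappa_{d,\beta}-o(1))\eta^{\beta d}$.*

**Proof** (a) Since $\tau\ge\ell^{3/4}$, we have $\epsilon\tau^2/4>4HD+D^2$ for small $\eta$.

Let $u\in U$ with $w=u-z\in(1-\epsilon)V_z$. For any other $z'\in Z$,

$$
|u-z'|^2\ge|w|^2+\epsilon|z'-z|^2>(|w|+D)^2.
$$

By Lemma 3(b), $z$ is the only partner of $u$. Hence $\alpha_{uz}=m_u^{-\gamma}\ge|w|^{-\gamma}$. Summing proves the upper bound in (12).

Conversely, let $u$ be a partner of $z$, so that $w=u-z\in B_{2H}$. If $w\notin(1+\epsilon)V_z$, some $z'\in Z$ satisfies $|w|^2>|u-z'|^2+\epsilon\tau^2/4$. Then $|w|>|u-z'|+D$, contrary to Lemma 3(b). So all partners lie in $z+(1+\epsilon)V_z$. If $m_z\le\epsilon\,\mathrm{dist}(z,U)$, each has $m_u\ge(1-\epsilon)|w|$. Equation (3) then gives $m_z^{-\gamma}\le(1-\epsilon)^{-\gamma}F_z(1+\epsilon)$, which proves the lower bound.

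Finally, take $u\in U$ within distance $D$ of $-\ell^{1/2}\hat z$. Then $u-z\in B_{\tau/8}\subset V_z/2$, so $z$ is its partner. If the origin is exposed,

$$
m_z\ge|u-z|-|u|\ge-\langle z,\hat u\rangle\ge|z|\frac{\ell^{1/2}-D}{\ell^{1/2}+D}\ge\frac{|z|}{1+\epsilon}.
$$

(b) Call $z$ *typical* if it is isolated and

$$
F_z(1-\epsilon)\ge(1-\epsilon)^dI_z,\qquad F_z(1+\epsilon)\le(1+\epsilon)^dI_z.
$$

Condition on $Z$, with $z$ isolated. Then $I_z\ge c\tau^{d-\gamma}$, where $d-\gamma>0$. For $t=1\pm\epsilon$, the mean of $F_z(t)$ is $(1-\eta)t^{d-\gamma}I_z$. The terms with $|w|\ge1$ have a sum of variance at most $CI_z$. The remaining terms have a sum of mean at most $C$. Thus $F_z(t)$ has mean absolute deviation at most $CI_z^{1/2}$. Markov's inequality and (11) give $\mathrm{pr}^0(0\text{ is not typical})\le C\eta^b$ for some $b>0$.

On $\mathcal E\cap\{\sigma_2\ge\tau\}$, the point $z_1$ lies in $B_{3D}$ and is isolated, by (8). If it is typical, part (a) gives

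$$
|z_1|\le(1+\epsilon)(1-\epsilon)^{-\beta d}I_{z_1}^{-\beta}.
$$

By (6), this case has probability at most $(1+\epsilon)^d(1-\epsilon)^{-\beta d^2}\kappa_{d,\beta}\eta^{\beta d}$.

If $z_1$ is not typical, part (a) and Lemma 3(d) give $|z_1|\lesssim s_{z_1}$. Use (6), Hölder's inequality and Lemma 4(d) with some $k>d$. This case has probability

$$
\lesssim\eta\,\mathrm E^0[s_0^d\,\mathbb 1\{0\text{ is not typical}\}]\le C\eta^{\beta d}\eta^{b(1-d/k)},
$$

which is $o(\eta^{\beta d})$. Since $\epsilon$ is arbitrary, the upper bound follows.

For the lower bound, consider typical points $z$ with $\mathrm{dist}(z,U)\ge\rho^{1/2}$ and

$$
|z|<\min\{\epsilon\rho^{1/2},\ (1-\epsilon)(1+\epsilon)^{-\beta d}I_z^{-\beta}\}.
$$

There is at most one, since such points are isolated and lie in $B_1$. If one exists and $\mathcal G$ holds, then $|z|<m_z$ by (12), so every solution is negative at the origin.

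Its probability of existence is given by (6). The first two requirements have $\mathrm{pr}^0$-probability tending to one. The law of $I_0^{-\beta}/\rho$ does not depend on $\eta$ and has a finite $d$th moment, and $\rho^{1/2}/\rho\to\infty$. Hence this probability, divided by $\eta^{\beta d}$, tends to $(1-\epsilon)^d(1+\epsilon)^{-\beta d^2}\kappa_{d,\beta}$. Subtract $\mathrm{pr}(\mathcal G^c)$ and let $\epsilon\to0$. ∎

### A.6 Proof of Theorem 1

(a) By (7) and Lemma 5, it remains to show that $\mathrm{pr}(\mathcal E,\ \sigma_2<\tau)=o(\eta^{\beta d})$.

*Step 1: find a positive point in the cell of the test point.* Apply the construction of Section A.4 to the origin in $Z\cup\{0\}$, so that $\delta_j=\sigma_j$ and $z_1=-\sigma_1e_1$. Define

$$
Q'=\Big\{\sum_{j=1}^dt_je_j:\ \frac{\min(\sigma_{j+1},\tau)}{8d}\le t_j\le\frac{\min(\sigma_{j+1},\tau)}{4d}\Big\}.
$$

Its volume is at least $c\tau^d\prod_{j=2}^{d+1}\min(1,\sigma_j/\ell)$. For $0<h<d+1$, Lemma 4(b) gives

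$$
\mathrm{pr}(U\cap Q'=\emptyset)\le C\tau^{-dh}\,\mathrm E\prod_{j=2}^{d+1}\{1+(\sigma_j/\ell)^{-h}\}\le C\eta^{h(1-1/(2d))}.
$$

This is $o(\eta^d)$ when $h$ is close to $d+1$. By Lemma 4(c) and (5), the probability that $B_{3H}$ contains a sparse point is also $o(\eta^d)$. As $\beta\le1$, we may discard both events.

*Step 2: exposure forces a small product of distances.* Work on $\mathcal E\cap\{\sigma_2<\tau\}$, and take $u\in U\cap Q'$. By Lemma 4(a), $2u$ lies in the Voronoi cell of the origin. For $j\ge2$ this gives

$$
|u-z_j|^2-|u|^2\ge\sigma_j^2/2\ge\sigma_1\sigma_2/2.
$$

For $j=1$, the left side is at least $2t_1\sigma_1\ge\sigma_1\sigma_2/(4d)$. Also $|u|\le\tau$ and $\mathrm{dist}(u,Z)\le2\tau$.

In a completion that exposes the origin, let $z$ be a partner of $u$. Then $z\in Z\cap B_{3H}$, and

$$
m_z\ge\mathrm{dist}(u,Z)-|u|\ge\frac{\sigma_1\sigma_2}{12d\tau}.
$$

On $\mathcal G$ we have $a_j(z)\le D$ for $j\le d+1$. Lemma 3(d), (10) and $\beta\le1$ therefore give $m_z\lesssim\ell\eta^\beta\prod_{j=2}^da_j(z)^{-1}$. Combining the two bounds,

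$$
\frac{\sigma_1}\ell\,\frac{\sigma_2}\ell\,\prod_{j=2}^d\frac{\delta_j(z)}\ell\le\theta, \tag{13}
$$

for a deterministic $\theta\lesssim\eta^\beta\tau/\ell$.

*Step 3: count trees.* Form one star by joining the origin to $z_1$ and $z_2$. Form a second by joining $z$ to its $d$ nearest neighbors in $Z$. Delete one leaf of the second star, chosen so that what remains contains at most one of $z_1,z_2$. The two stars now share at most one vertex. Together they have $d+1$ edges, whose lengths divided by $\ell$ have product at most $\theta$, by (13). If the stars are disjoint, add the edge from the origin to $z$.

We obtain a tree rooted at the origin, with $d+1$ or $d+2$ distinct vertices in $Z$ and all edges of length at most $3H$. The number of possible shapes depends only on $d$. For each shape, apply (5) and use the edge vectors as variables; the Jacobian has absolute value one. For $0<h<d$, Markov's inequality bounds the probability that such a tree exists by

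$$
C\theta^h\Big(\eta\int_{B_{3H}}(|v|/\ell)^{-h}dv\Big)^{d+1}(1+\eta H^d)\lesssim(\eta^{\beta d}\ell^{-1/2})^{h/d}.
$$

This is $o(\eta^{\beta d})$ when $h$ is close to $d$.

(b) Equations (7) and (8) give $\overline\psi(x)\le C\eta D^d$.

For the lower bound, $\gamma\ge d$ implies $\int_{1\le|w|\le2H}|w|^{-\gamma}dw\le CD$. Hence, with $\mathrm{pr}^0$-probability at least $c$, the origin is isolated, $U\cap B_1=\emptyset$, and $\sum_{w\in U\cap B_{2H}}|w|^{-\gamma}\le CD$. On $\mathcal G$, a point $z\in Z\cap B_1$ with these properties has $m_z\ge cD^{-\beta}$, by (12) with $\epsilon=1/4$. There is at most one such point in $B_1$. Formula (6) yields $\underline\psi(x)\ge c\eta D^{-\beta d}$.

Finally let $\eta=0$, with any $\beta>0$, and let $W$ be arbitrary. With probability tending to one as $W\to\infty$, every ball of radius $W/10$ centered in $B_{W/2}$ meets $U$. A completion with no negative points predicts correctly. Otherwise its negative points lie outside $B_W$, and the segment argument in Lemma 3(b) gives $g_-(0)\ge2W/5$. A point $u\in U\cap B_{W/10}$ then has $m_u=g_-(u)\ge3W/10>|u|$. The origin is not exposed, so $\overline\psi(x)=0$. ∎

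### A.7 Proof of Corollary 1

Theorem 1 gives $c\eta^d\le\underline\psi\le\overline\psi\le C\eta^d$ for $\eta\le\eta_0$, where $\eta_0>0$ depends only on $d$. For $\eta>\eta_0$, the upper bound is trivial after enlarging $C$. The lower bound follows from Theorem 2, which applies by Lemma 1(c). Apply Fatou's lemma and its reverse form to (4). ∎

### A.8 Proof of Theorem 2 and Remark 2

Assume $\eta(x)>0$, so both labels occur with probability tending to one. On the event that they do and all margins are positive, put $K=\mathrm{Lip}(\hat f_n)>0$ and $m_i=y_i\hat f_n(x_i)/K$. This vector is feasible for (2).

Every point has a partner. Otherwise we could increase one coordinate and obtain a feasible vector $m'$. The function $Kg_-$ built from $m'$ has Lipschitz constant at most $K$ and margins at least $Km'_i$. Since $L$ is strictly decreasing, it would have a smaller objective in (1).

Rescale as in Section A.2 and take $W=2d$. Let $v_1,\dots,v_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere. Put $v_0=0$ and $\epsilon=1/(5d)$. Consider the event that each $B(v_j,\epsilon)$, $0\le j\le d+1$, contains exactly one negative point $\xi_j$, and $B_W$ contains no other point. Its probability is

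$$
e^{-\omega_d(2d)^d}(\eta\,\omega_d\,\epsilon^d)^{d+2}=c_d\,\eta^{d+2}.
$$

On this event, every positive point $u$ has $|u|>2d$. The simplex has inradius $1/d$, so some $j\ge1$ satisfies $\langle\hat u,v_j\rangle\ge1/d$. Feasibility and $m_{\xi_j}>0$ give

$$
m_u<|u-v_j|+\epsilon\le|u|-\frac1d+\frac1{2|u|}+\epsilon\le|u|-\frac3{4d}+\epsilon. \tag{14}
$$

Apply this to a partner $u$ of $\xi_0$. We get

$$
m_{\xi_0}=|u-\xi_0|-m_u\ge\frac3{4d}-2\epsilon>\epsilon\ge|\xi_0|.
$$

So the classifier is negative at the test point. Lemma 2 proves the bound, and (4) with Fatou's lemma gives inconsistency.

For Remark 2, use the same event without $\xi_0$. It has probability $c\eta^{d+1}$. By (14), $m_u<|u|$ for every positive $u$, so $-g_+(0)<0$. ∎

### A.9 Proof of Theorem 3

The case $\eta=0$ was treated in Section A.6. The lower bounds follow from Lemma 5(b) and Theorem 2. For the upper bounds, return to the notation of Section A.3. Let $\mathcal E_c\subset\mathcal E$ be the event that $\mathcal G$ holds and $g_-(0)\le g_+(0)$ for some completion. Then $\overline\psi(x)\le\mathrm{pr}(\mathcal E_c)+\mathrm{pr}(\mathcal G^c)$.

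*Step 1: bound the nearby margins.* For $z\in Z$, define

$$
S_z=\max\{s_{z'}:\ z'\in Z\cap B(z,3H),\ \#(Z\cap B(z',3H))\le M\},
$$

with $S_z=0$ if the set is empty. Then $S_z\le1$. For $k>0$,

$$
\begin{aligned}
\mathrm E^0S_0^k&\le\mathrm E^0\sum_{z'\in Z\cap B_{3H}}s_{z'}^k\,\mathbb 1\{\#(Z\cap B(z',3H))\le M\}\\
&=\mathrm E^0\big[s_0^k\,\#(Z\cap B_{3H})\,\mathbb 1\{\#(Z\cap B_{3H})\le M\}\big]\le M\,\mathrm E^0s_0^k.
\end{aligned}
$$

The equality follows from (5) and stationarity, by exchanging the roles of $0$ and $z'$. Hence

$$
\mathrm E^0S_0^k\lesssim\rho^k\quad\text{whenever (9) holds.} \tag{15}
$$

*Step 2: locate the errors.* On $\mathcal E_c$, let $z$ attain $g_-(0)$. Since $g_+(0)\le D$, Lemma 3 gives $z\in Z\cap B_{2D}$. Let $u=z+w\in U$ with $w\in V_z$ and $|w|\ge1$, and let $z'$ be a partner of $u$. Then $|z'-z|\le3H$ and $m_u\ge|w|-m_{z'}$. The inequality $|z|-m_z\le|u|-m_u$ and Lemma 3(d) yield

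$$
|z|+|w|-|z+w|\le m_z+m_{z'}\lesssim S_z.
$$

The left side equals

$$
\frac{|z||w|\,|\hat z-\hat w|^2}{|z|+|w|+|z+w|}\ge\frac{|z|\,|\hat z-\hat w|^2}{2(2D+1)}.
$$

Thus

$$
|z|\le2D\quad\text{and}\quad|z|\,|\hat z-\hat w|^2\lesssim S_z\ \text{ for all }w\in(U-z)\cap V_z\text{ with }|w|\ge1. \tag{16}
$$

Call $z$ *long* if at least one such $w$ exists. Call it *wide* if there are two, $w$ and $w'$, with $|\hat w-\hat w'|\ge1/(2d)$. Fix the configuration seen from $z$, and consider the set of positions $z$ allowed by (16).

- In every case, it has volume $\lesssim1$.
- If $z$ is long, the set lies in $B_{2D}$ and within distance $\lesssim S_z^{1/2}$ of a fixed line. Its volume is $\lesssim S_z^{(d-1)/2}$.
- If $z$ is wide, one of $\hat w,\hat w'$ is at distance at least $1/(4d)$ from $\hat z$. Then $|z|\lesssim S_z$, and the volume is $\lesssim S_z^d$.

*Step 3: most points are long and wide.* By Lemma 4(a) and (c), for $0<h<d+1$,

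$$
\mathrm{pr}^0(0\text{ is not long})\le\mathrm E^0\exp[-\{\mathrm{vol}(Q_0)-\omega_d\}/2]\le C\eta^h.
$$

For wideness, put $b=\delta_d/(2d)$. Form two sub-boxes of $Q_0$ by restricting $(t_{d-1},t_d)$ to $[b/2,b]\times[0,b/4]$ and to $[0,b/4]\times[b/2,b]$. Each has volume $c\,\delta_d\prod_{j=2}^d\delta_j$.

Points $w,w'$ in the respective boxes have norms in $[b/2,b\sqrt d]$, and

$$
\langle\hat w-\hat w',e_{d-1}-e_d\rangle\ge\frac1{2\sqrt d}.
$$

It follows that $|\hat w-\hat w'|\ge1/(2d)$. So the origin is wide if $\delta_d\ge4d$ and both boxes meet $U$. By Lemma 4(b), for $0<h<d$,

$$
\mathrm{pr}^0(0\text{ is not wide})\le C\eta^d+C\,\mathrm E^0\Big(\delta_d\prod_{j=2}^d\delta_j\Big)^{-h}\le C\eta^h.
$$

*Step 4: sum over $z$ using (5).*

(a) If $\sigma_2<\tau$, the point $z$ in (16) has $\delta_1(z)\le2\tau$. Therefore

$$
\mathrm{pr}(\mathcal E_c,\ \sigma_2<\tau)\lesssim\eta\,\mathrm E^0[S_0^d\,\mathbb 1\{\delta_1\le2\tau\}]+\eta^{d+1-o(1)}.
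$$

By Hölder's inequality, (11) and (15) with some $k>d$, the first term is $\lesssim\eta^{\beta d}\ell^{-(1-d/k)/2}$. Since $\beta d<d+1$, the probability is $o(\eta^{\beta d})$. Lemma 5(b) handles $\sigma_2\ge\tau$.

(b) Take $k=d^2/(\beta d-1)\le d$. Condition (9) holds because $\beta>1$, and $\rho^k=\eta^d$. Since $S_0^d\le S_0^k$,

$$
\mathrm{pr}(\mathcal E_c)\lesssim\eta\,\mathrm E^0S_0^k+\eta^{d+1-o(1)}\le\eta^{d+1-o(1)}.
$$

(c) Let $k_0=d(d+1)/(\beta d-1)$, so that $\rho^{k_0}=\eta^{d+1}$. The assumption $\beta\ge d$ gives $k_0\beta(d-1)\le d^2$. Hence (9) holds for every $0<k<k_0$. The assumption $\beta\ge7$ gives $k_0\le(d-1)/2$, because

$$
(d-1)(7d-1)-2d(d+1)=5d(d-2)+1>0.
$$

Using long points in place of wide ones,

$$
\mathrm{pr}(\mathcal E_c)\lesssim\eta\,\mathrm E^0S_0^{(d-1)/2}+\eta^{d+2-o(1)}\lesssim\eta\rho^k+\eta^{d+2-o(1)}.
$$

Letting $k$ increase to $k_0$ gives $\overline\psi(x)\le\eta^{d+2-o(1)}$. ∎
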